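# Failure of the aufbau principle in closed-shell Hartree–Fock electronic structure calculations

Claude

*Autonomous unpublished manuscript*

The aufbau principle states that the occupied orbitals of a Hartree–Fock ground state belong to the lowest eigenvalues of its own Fock operator. It is a theorem for the unrestricted model. We prove that it is false for the closed-shell restricted model, with the Coulomb interaction and point nuclei of integer charge. First, there is a geometry of the neutral cluster H₅₆ for which no ground state is *aufbau*. Second, there is a four-electron ion, formed by 26 lithium nuclei and two protons, whose closed-shell equations have no *aufbau* solution at all. Both results hold for real and for complex orbitals. They persist under small displacements of the nuclei and in all sufficiently accurate finite bases. Consequently, no self-consistent field algorithm can converge to *aufbau* solutions for every closed-shell system. The geometries are obtained by limiting arguments and are extremely stretched. The proofs use no computer calculation.

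KEY WORDS: restricted Hartree–Fock, aufbau principle, self-consistent field, dissociation, level shifting, convergence

## 1. Introduction

Many algorithms for self-consistent field (SCF) calculations repeat one basic step: a Fock matrix is diagonalized and its lowest levels are filled. The fixed-point method, DIIS [1], the optimal damping algorithm [2] and EDIIS [3] differ in how that matrix is built. They all presume that the desired solution is *aufbau*, that is, that it occupies the lowest levels of its own Fock operator.

For unrestricted Hartree–Fock (HF) theory this presumption is justified by the work of Lieb and Simon [4] and Lions [5]. Lieb [6] showed that the idempotency constraint can be relaxed without changing the minimum, and Bach, Lieb, Loss and Solovej [7] showed that a gap separates the occupied levels from the empty ones. These facts underlie the convergence analysis of Cancès and Le Bris [8]. They hold because the Coulomb and exchange terms of a spin-orbital with itself cancel. In the closed-shell restricted model every orbital carries two electrons that repel each other, and the argument breaks down.

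Francisco, Martínez and Martínez [9] met this obstacle in their study of density-based trust-region methods. Their algorithm is globally convergent to stationary points, which need not be *aufbau*. They defined an *aufbau* point as a global minimizer of the linearized energy on the feasible set. They then asked when global minimizers have this property, and whether an algorithm can be designed whose limits always have it. Hantsch [10, remark after Theorem 3.3] also recorded the closed-shell question as open, noting that there seemed to be no numerical counterexample. Positive results are available for other problems, such as models with fractional occupations [11] and a quadratic problem from quantum embedding [12].

In this paper we show that the closed-shell model has neither property. The ground state of a neutral cluster of hydrogen atoms can fail to be *aufbau*, and a four-electron ion can have no *aufbau* point of any energy.

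We first solve a problem on finitely many sites and then realize it with distant nuclei. Di Marino, Lewin and Nenna [13] used this general plan, with small fractional nuclear charges, to disprove convexity of the energy in the number of electrons. Our finite problem is different from their classical one. It is produced by the long-range exchange between partly occupied fragments, an effect familiar from the dissociation of H₂ (see [14] for a rigorous study of that molecule).

The paper is arranged in the following way. Section 2 defines the problem and states the two main theorems. Section 3 collects facts about separated fragments. In section 4 we derive the finite problem and exhibit an instance that no projector solves. The ion is constructed in section 5 and the neutral cluster in section 6. Finite bases and algorithms are discussed in section 7, and conclusions in section 8. Appendix A contains the proofs of four analytic lemmas.

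## 2. The optimization problem and its aufbau points

### 2.1. Closed-shell restricted HF equations

A molecule is a finite set of nuclei with charges $z_a$ and positions $R_a$. Put

$$h=-\tfrac12\Delta+V,\qquad V(x)=-\sum_a \frac{z_a}{|x-R_a|},\qquad Z=\sum_a z_a .$$

Let $\mathcal K$ be the set of operators $0\le\Gamma\le1$ on $L^2(\mathbb R^3)$ with $\mathrm{Tr}(1-\Delta)\Gamma<\infty$, and let $\rho(x)=\Gamma(x,x)$. We write

$$J(f,g)=\iint\frac{f(x)g(y)}{|x-y|},\qquad J(f)=J(f,f),\qquad K(\Gamma)=\iint\frac{|\Gamma(x,y)|^2}{|x-y|}.$$

The energy, including the nuclear repulsion $E_{\rm nuc}$, is

$$E(\Gamma)=2\,\mathrm{Tr}(h\Gamma)+2J(\rho)-K(\Gamma)+E_{\rm nuc}.$$

For $2N$ electrons the problem is

$$\text{Minimize } E(D)\ \text{ subject to } D\in\mathcal M=\{D\in\mathcal K: D^2=D,\ \mathrm{Tr}\,D=N\}. \tag{1}$$

Its solutions are the *ground states*. The kernels may be required to be real, as in [9], or allowed to be complex. Every statement below applies to both versions. No spatial symmetry is imposed.

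The gradient of $E$ is $2F$, where the Fock operator is $F(\Gamma)=h+2U_\rho-K_\Gamma$. Here $U_\rho=\rho*|x|^{-1}$, and $K_\Gamma$ has kernel $\Gamma(x,y)/|x-y|$. Since $|\Gamma(x,y)|^2\le\rho(x)\rho(y)$ and the Coulomb kernel is positive definite,

$$K(\Gamma)\le J(\rho),\qquad h+U_\rho\le F(\Gamma)\le h+2U_\rho . \tag{2}$$

We denote by $uu^*$ the operator with kernel $u(x)\overline{u(y)}$, and by $\lambda_k(\cdot)$ the min-max values of an operator. Note that $F(uu^*)u=(h+U_{|u|^2})u$.

### 2.2. Aufbau points

Following [9], a point $D\in\mathcal M$ is *aufbau* if

$$\mathrm{Tr}[F(D)(D'-D)]\ge0\quad\text{for all } D'\in\mathcal M. \tag{3}$$

Equivalently, the range of $D$ is spanned by eigenfunctions of $F(D)$ with eigenvalues $\varepsilon_k=\lambda_k(F(D))$, $k=1,\dots,N$. In that case

$$\mathrm{Tr}[(F(D)-\varepsilon_N)(\Gamma-D)]\ge0 \tag{4}$$

for every $\Gamma\in\mathcal K$, real or complex.

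**Theorem 1.** There are positions of 56 protons such that, for $N=28$, problem (1) has ground states and none of them is *aufbau*.

**Theorem 2.** There are positions of 26 nuclei of charge 3 and two protons such that, for $N=2$, problem (1) has ground states and no point of $\mathcal M$ is *aufbau*.

In each theorem the same geometry serves for the real and the complex problem.

Among neutral molecules and positive ions, four is the least number of electrons for which the principle can fail in (1). Indeed, for $N=1$ the minimizing orbital is positive up to a phase. It is therefore the lowest eigenfunction of $h+U_\rho$, and by (2) also of $F$.

The theorems also show that Lieb's variational principle fails in the closed-shell model. For both molecules, the infimum of $E$ on the convex set $\{\Gamma\in\mathcal K:\mathrm{Tr}\,\Gamma=N\}$ is strictly below the minimum in (1). Otherwise a ground state would minimize $E$ on that set and would satisfy (3).

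## 3. Fundamentals of separated fragments

The three lemmas of this section adapt standard tools: convexity of the Hartree functional [15], IMS localization [16], Agmon estimates [17], and the existence argument of [4,10]. Their proofs are in appendix A.

For $\mu<0$ put $G_\mu(\Gamma)=E(\Gamma)-2\mu\,\mathrm{Tr}\,\Gamma$. In lemma 1 and lemma 2(i) the bound $\Gamma\le1$ is not required.

**Lemma 1.** For each $\mu<0$ there is a unique $u_\mu\ge0$ in $H^1$ such that $L_\mu=h+U_{u_\mu^2}-\mu$ satisfies $L_\mu\ge0$ and $L_\mu u_\mu=0$. With $g(\mu)=G_\mu(u_\mu u_\mu^*)$, every $\Gamma\ge0$ satisfies

$$G_\mu(\Gamma)-g(\mu)=2\,\mathrm{Tr}(L_\mu\Gamma)+J(\rho-u_\mu^2)+[J(\rho)-K(\Gamma)], \tag{5}$$

and the three terms are nonnegative. The function $u_\mu$ depends continuously in $H^1$ on $\mu$ and on the nuclear positions.

The number $n(\mu)=\|u_\mu\|^2=-g'(\mu)/2$ vanishes for $\mu\le\lambda_1(h)$. For $\mu\ge\lambda_1(h)$ it is strictly increasing, and

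$$\frac{\mu-\lambda_1(h)}{J(\phi^2)}\le n(\mu)\le C_Z\,\frac{\mu-\lambda_1(h)}{\mu^2}. \tag{6}$$

Here $\phi$ is the normalized ground state of $h$, and $C_Z$ depends only on $Z$.

For one nucleus of charge $z$ we have $\lambda_1(h)=-z^2/2$, $J(\phi^2)=5z/8$ and $U_{\phi^2}\le z$.

Now consider a sequence of molecules with fixed charges, whose nuclei are divided into *fragments*. Fragment $f$ lies in the ball $B(Y_f,r/2)$, where $r\to\infty$ and $r/|Y_f-Y_g|\to0$ for $f\ne g$. Let $0\le\chi_f\le1$ be a smooth radial cutoff, equal to 1 on $B(Y_f,r)$ and to 0 outside $B(Y_f,2r)$. We choose it so that $\chi_f$ and $(1-\chi_f^2)^{1/2}$ have gradients $O(1/r)$.

Put $\Gamma_{fg}=\chi_f\Gamma\chi_g$. Let $E_f$ and $F_f$ refer to the isolated fragment. Let $\sigma_f$ be its nuclear charge distribution minus twice the density of $\Gamma_{ff}$. Convergence of $\Gamma_{ff}$ is always understood after translation by $-Y_f$.

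**Lemma 2.** Suppose that $\mathrm{Tr}\,\Gamma$ is bounded along the sequence.

(i) We have $E(\Gamma)\ge\sum_fE_f(\Gamma_{ff})-o(1)$.

(ii) Suppose that $\Gamma=\sum_kn_k\varphi_k\varphi_k^*\in\mathcal K$, where the $\varphi_k$ are orthonormal eigenfunctions of $F(\Gamma)$ with eigenvalues below a fixed negative number. Then $\Gamma$ is *localized*: for fixed $a,C>0$,

$$\int e^{a\,\mathrm{dist}(x)}\sum_kn_k\big(|\varphi_k|^2+|\nabla\varphi_k|^2\big)\le C,$$

where $\mathrm{dist}(x)$ is the distance to the nearest nucleus. Every localized sequence satisfies

$$E(\Gamma)=\sum_fE_f(\Gamma_{ff})+\sum_{f<g}\big[J(\sigma_f,\sigma_g)-2K(\Gamma_{fg})\big]+O(e^{-cr}). \tag{7}$$

(iii) Suppose that the fragments have fixed shapes, that $\Gamma_{ff}\to\Gamma_f\in\mathcal K$ in trace norm, and that $\mathrm{Tr}\,\Gamma\to\sum_f\mathrm{Tr}\,\Gamma_f$. Then $\lambda_k(F(\Gamma))\to\lambda_k\big(\bigoplus_fF_f(\Gamma_f)\big)$ for every $k$.

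**Lemma 3.** If $Z\ge2N$, every minimizing sequence of (1) has a subsequence whose orbitals converge in $H^1$ to those of a ground state.

## 4. Exchange subproblem

### 4.1. General formulation

Consider finitely many sites, with occupations $d_i\in(0,1)$ and weights $w_{ij}=w_{ji}\ge0$, $w_{ii}=0$. We call a Hermitian matrix $P$ *balanced* if $Q=P$ solves

$$\text{Maximize } \sum_{i,j}w_{ij}\overline{P_{ij}}\,Q_{ij}\ \text{ subject to } Q=Q^*,\ \ 0\le Q\le I,\ \ Q_{ii}=d_i. \tag{8}$$

The next lemma shows that *aufbau* points give rise to balanced projectors at dissociation.

**Lemma 4.** In the setting of lemma 2, let $D\in\mathcal M$ be localized, with $N$ fixed. Suppose that one eigenvalue of each block $D_{ii}$ tends to $d_i\in(0,1)$, and that all the others tend to 0 or 1. Let $e_i$ be a normalized eigenvector for the exceptional eigenvalue. Then, along a subsequence,

$$D_{ij}=P_{ij}\,e_ie_j^*+o(1)\qquad(i\ne j) \tag{9}$$

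in Hilbert–Schmidt norm, where $P$ is an orthogonal projector with diagonal $d$.

Suppose also that $D$ is *aufbau*, and that $R/|Y_i-Y_j|\to w_{ij}<\infty$ for some scale $R\le r^2$. Then $P$ is balanced.

*Proof.* The operator $\tilde D=\sum_{i,j}D_{ij}$ differs from $D$ by $O(e^{-cr})$, including in kinetic energy. So $\tilde D^2-\tilde D\to0$. The diagonal blocks of this relation give

$$\sum_{j\ne i}D_{ij}D_{ij}^*=d_i(1-d_i)\,e_ie_i^*+o(1).$$

All ranks are bounded, so (9) follows. Restricting $\tilde D^2-\tilde D\to0$ to the span of the $e_i$ gives $P^2=P$.

Let $Q$ be feasible for (8), with $0<Q<I$, and define

$$\Gamma=\sum_iD_{ii}+\sum_{i\ne j}Q_{ij}\,e_ie_j^* .$$

On the span of the $e_i$ this operator has matrix $Q+o(1)$. On the orthogonal complement it agrees with $\sum_iD_{ii}$. Hence $\Gamma\in\mathcal K$ eventually.

The difference $\Gamma-\tilde D$ has only off-diagonal blocks, and the balls are disjoint. So only the exchange operator contributes to $\mathrm{Tr}[(F(D)-\varepsilon_N)(\Gamma-\tilde D)]$. By (4) and (9),

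$$0\le R\,\mathrm{Tr}[(F(D)-\varepsilon_N)(\Gamma-D)]=-\sum_{i,j}w_{ij}\overline{P_{ij}}\,(Q_{ij}-P_{ij})+o(1).$$

A general feasible $Q$ is a limit of its convex combinations with $\mathrm{diag}(d)$. □

### 4.2. An instance without balanced projectors

Let $\xi_1,\dots,\xi_{12}$ be the vertices of a regular icosahedron on the unit sphere. For $\omega\ge10$, put $y_{k,+}=\xi_k$ and fix a unit vector $y_{k,-}$ at distance $1/\omega$ from $\xi_k$.

We use 26 sites: 24 *light* sites $(k,\pm)$, a central site $A$ and a remote site $B$. For small $t>0$ put

$$x_A=0,\qquad x_{k,\pm}=\frac{y_{k,\pm}}{1\pm\omega t},\qquad w_{ij}=\frac1{|x_i-x_j|}\ \ (i\ne j;\ i,j\ne B),\qquad w_{iB}=0. \tag{10}$$

The occupations, whose sum is 2, are

$$d_{k,\pm}=\tau,\qquad d_A=1-(24-\zeta')\tau,\qquad d_B=1-\zeta'\tau. \tag{11}$$

**Theorem 3.** There are $\zeta\in(0,1/4)$, $\omega\ge10$ and $\tau_0>0$ with the following property. If $0<\tau<\tau_0$, $|t/\tau-1|<\tau_0$ and $|\zeta'-\zeta|<\tau_0$, then no orthogonal projector is balanced for (10)–(11).

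The mechanism is the following. The orbital that lives mostly on $B$ is forced to have the same amplitudes at all twelve vertices, so that only its twelve phases are free. Replacing these phases by unit vectors in $\mathbb R^3$ improves (8). This replacement is the usual device of semidefinite relaxation [18].

*Proof.*

*Step 1. The icosahedron.* Put $W_{kl}=1/|\xi_k-\xi_l|<1$ and $C_{kl}=1-W_{kl}$ for $k\ne l$, and $C_{kk}=0$. The entries of $C$ for neighbors, second neighbors and antipodes are

$$c_1=1-(2-2/\sqrt5)^{-1/2},\qquad c_2=1-(2+2/\sqrt5)^{-1/2},\qquad \tfrac12,$$

with $0<c_1<c_2<1/2$. The adjacency matrix of the icosahedron has eigenvalues $5,\sqrt5,-1,-\sqrt5$. The antipodal map acts on the corresponding eigenspaces by $+1,-1,+1,-1$. So the eigenvalues of $C$ are

$$5c_1+5c_2+\tfrac12,\qquad -\sqrt5(c_2-c_1)-\tfrac12,\qquad \tfrac12-c_1-c_2,\qquad \sqrt5(c_2-c_1)-\tfrac12 .$$

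The second one, which we call $\lambda_*$, is strictly the smallest. Its eigenspace consists of the vectors $(v\cdot\xi_k)_k$ with $v\in\mathbb C^3$.

No such vector has all its entries of modulus one. Otherwise the quadratic form of $\mathrm{Re}(vv^*)-I$ would vanish at all the vertices. These are proportional to the cyclic permutations of $(0,\pm1,\pm\frac{1+\sqrt5}2)$, and substitution shows that the form is zero. This is impossible, because $\mathrm{Re}(vv^*)$ has rank at most two. By compactness,

$$\gamma_0:=\min_{|z_1|=\dots=|z_{12}|=1}z^*Cz-12\lambda_*>0. \tag{12}$$

Fix $0<\zeta<\min\{1/4,\gamma_0/24\}$. Suppose that, with this $\zeta$, the assertion fails for every $\omega\ge10$.

*Step 2. The limit $\tau\to0$.* Fix $\omega$. There are balanced projectors $P$, of rank two, with $\tau\to0$, $t/\tau\to1$ and $\zeta'\to\zeta$. Deleting the row and column $B$ leaves

$$P'=aa^*+bb^*,\qquad |a|=1,\quad |b|^2=\zeta'\tau,\quad a\perp b.$$

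The matrix $P'$ is balanced on the remaining sites, since every competitor $Q'$ extends to $Q'\oplus d_B$.

The point $\mathrm{diag}(d)$ is strictly feasible, so Lagrange multipliers $\Lambda_i\in\mathbb R$ exist. Thus $P'$ minimizes $\mathrm{Tr}(\Phi Q)$ on $0\le Q\le I$, where $\Phi_{ij}=\Lambda_i\delta_{ij}-w_{ij}P_{ij}$. It follows that, for some $\gamma\ge0$,

$$\Phi a=-\gamma a,\qquad\Phi b=0,\qquad\Phi+\gamma aa^*\ge0. \tag{13}$$

After conjugation by a diagonal unitary matrix we may assume $a_i\ge0$. From now on $i,j$ denote light sites. Write

$$a_i=\sqrt\tau\,\alpha_i,\qquad b_i=\sqrt\tau\,\beta_i,\qquad g_{ij}=\alpha_i\alpha_j+\beta_i\bar\beta_j,\qquad m=\sum_j\alpha_j\beta_j .$$

Then $\alpha_i^2+|\beta_i|^2=1$, $a_A=1+O(\tau)$ and $b_A=-\tau m/a_A$. Hence $\sum_i|\beta_i|^2\to\zeta$, and the $\alpha_i$ stay away from zero. For $i=(k,\pm)$ the two equations in (13) read

$$\Lambda_i+\gamma=(1\pm\omega t)\Big(a_A^2-\tau\frac{\beta_i\bar m}{\alpha_i}\Big)+\tau\sum_jw_{ij}g_{ij}\frac{\alpha_j}{\alpha_i},$$

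$$\Lambda_i\beta_i=\tau\Big(\sum_jw_{ij}g_{ij}\beta_j-\alpha_im\Big)+O(\tau^2).$$

At a site where $|\beta_i|$ is largest, the second equation gives $\Lambda_i=O(\tau)$. The first then gives $a_A^2-\gamma=O(\tau)$, and hence $\Lambda_i=O(\tau)$ at every light site.

Pass to a subsequence along which $\alpha$ and $\beta$ converge, $\Lambda_i/\tau\to\lambda_i$ and $(a_A^2-\gamma)/\tau\to c$. In the limit $w_{ij}=1/|y_i-y_j|$, $\sum_i|\beta_i|^2=\zeta$, and

$$\lambda_i=\pm\omega+c-\frac{\beta_i\bar m}{\alpha_i}+\sum_jw_{ij}g_{ij}\frac{\alpha_j}{\alpha_i}, \tag{14}$$

$$M\ge0,\qquad M\beta=0,\qquad\text{where } M_{ij}=\lambda_i\delta_{ij}-w_{ij}g_{ij}+\alpha_i\alpha_j . \tag{15}$$

Here $M$ is the limit of the light block of $(\Phi+\gamma aa^*)/\tau$.

*Step 3. The limit $\omega\to\infty$.* The weight between $(k,+)$ and $(k,-)$ is $\omega$, and the other weights are bounded. Using again a site where $|\beta_i|$ is largest, (14) and (15) show that $c$ and all the $\lambda_i$ are $O(\omega)$. Pass to a subsequence along which $\alpha$ and $\beta$ converge and $c/\omega\to c_0$. Put $p=1+c_0$ and $q=1-c_0$.

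Fix $k$ and drop it from the notation. The corresponding $2\times2$ block of $M/\omega$ tends to

$$\begin{pmatrix}p+g\,\alpha_-/\alpha_+&-g\\-\bar g&-q+\bar g\,\alpha_+/\alpha_-\end{pmatrix},\qquad g=\alpha_+\alpha_-+\beta_+\bar\beta_- . \tag{16}$$

This matrix is positive semidefinite and annihilates $(\beta_+,\beta_-)$. Its diagonal is real, so $g$ is real. Moreover $g>0$, because $\zeta<1/4$.

Suppose that $(\beta_+,\beta_-)\ne0$, as happens for at least one $k$. The off-diagonal entries of (16) are negative, so $\beta_+$ and $\beta_-$ are nonzero and have the same phase. Write $\beta_\pm=z\sin\theta_\pm$ and $\alpha_\pm=\cos\theta_\pm$, with $|z|=1$ and $0<\theta_\pm<\pi/4$. Then $g=\cos(\theta_--\theta_+)$, and the kernel equations become

$$p\sin2\theta_+=q\sin2\theta_-=\sin(2\theta_--2\theta_+).$$

Since $p+q=2$, we get $\theta_->\theta_+$ and $p,q>0$. By the law of sines, $2\theta_+$, $\pi-2\theta_-$ and $2\theta_--2\theta_+$ are the angles of a nondegenerate triangle with opposite sides $1/p$, $1/q$ and $1$. Thus $\theta_+$ and $\theta_-$ are determined by $c_0$, and $1/q<1+1/p$.

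If $(\beta_+,\beta_-)$ vanished for some other $k$, the determinant of (16) would be $pq(1/q-1/p-1)<0$, which is impossible. Therefore, for all twelve values of $k$,

$$\alpha_{k,\pm}=\cos\theta_\pm,\qquad\beta_{k,\pm}=z_k\sin\theta_\pm,\qquad|z_k|=1.$$

Put $T=\sum_\pm\sin^2\theta_\pm=\zeta/12$ and $S=\sum_\pm\sin\theta_\pm\cos\theta_\pm$. Then $S^2\ge T(1-T)$.

*Step 4. The contradiction.* For $i=(k,\pm)$, let $f_i$ be the unit vector $\bar z_k\xi_k\in\mathbb C^3$. For each finite $\omega$, (15) gives

$$0\le\sum_{i,j}(\bar f_i\cdot f_j-1)\,\bar\beta_iM_{ij}\beta_j .$$

The terms in which $i$ and $j$ belong to the same vertex vanish. In the remaining terms $M_{ij}$ is bounded, so we may let $\omega\to\infty$:

$$0\le\sum_{k\ne l}\big(z_k\bar z_l\,\xi_k\cdot\xi_l-1\big)\big(S^2C_{kl}\bar z_kz_l-T^2W_{kl}\big)\le S^2(12\lambda_*-z^*Cz)+264\,T^2 .$$

By (12), $\gamma_0\le264\,T/(1-T)\le24\zeta$. This contradicts the choice of $\zeta$. □

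From now on $\zeta$, $\omega$ and $\tau_0$ are fixed as in theorem 3.

## 5. A four-electron ion without aufbau points

Here we prove theorem 2. Ground states exist by lemma 3.

*Choice of the fragments.* Each light fragment is a nucleus of charge 3. Take $\mu$ slightly above $-9/2$, and let $\tau=n(\mu)$ for this nucleus. By (6), $\tau$ is positive and as small as we wish. Define $x_j$ and $d_j$ by (10)–(11), with $t=\tau$ and $\zeta'=\zeta$.

Each of the fragments $A$ and $B$ consists of a nucleus of charge 3 and a proton. When their distance is zero, (6) gives $n(\mu)\ge7/5$. When it is large, $\lambda_1(h)$ is close to $-9/2$, and (6) gives $n(\mu)<1/2$. By continuity we can choose the two distances so that $n_j(\mu)=d_j$ for all 26 fragments.

Every fragment satisfies

$$\lambda_2(h_j)\ge\lambda_2\Big(-\tfrac3{10}\Delta-\frac3{|x|}\Big)+\lambda_1\Big(-\tfrac15\Delta-\frac1{|x|}\Big)=-\frac{15}8-\frac54=-\frac{25}8. \tag{17}$$

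Place fragment $j\ne B$ at $Y_j=Rx_j$, and place $B$ at distance $R^2$ from the origin. Take $r=\sqrt R$. Suppose that *aufbau* points $D$ exist for a sequence $R\to\infty$.

*The occupied levels.* Consider 24 disjoint balls of radius $cR$ around the light nuclei. For any point of $\mathcal M$, two of them contain a mass $\int\rho$ of at most $2/23$ each. Test the upper bound in (2) with the truncated $1s$ functions of these two nuclei. For large $R$ we obtain

$$\lambda_2(F(D))\le-\frac92+2\cdot3\cdot\frac2{23}+o(1)<-3.9 . \tag{18}$$

So $D$ is localized. Along a subsequence, the two orbital energies converge, with $\varepsilon_2\to\mu_\infty\le-3.9$. The pieces $\chi_j\varphi_k$ of the orbitals converge in $L^2$ and weakly in $H^1$, with no loss of mass. Hence $D_{jj}\to\Gamma_j$ in trace norm. The limit of $\chi_j\varphi_k$ solves the eigenvalue equation of $F_j=F_j(\Gamma_j)$ with eigenvalue $\lim\varepsilon_k$.

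It follows that $\sum_j\mathrm{Tr}[(F_j-\mu_\infty)\Gamma_j]=\lim(\varepsilon_1-\varepsilon_2)$. By lemma 2(iii), this is the sum of the negative eigenvalues of $\bigoplus_j(F_j-\mu_\infty)$. Therefore

$$\mathbf 1(F_j<\mu_\infty)\le\Gamma_j\le\mathbf 1(F_j\le\mu_\infty).$$

*The occupations.* By (2) and (17), each $\Gamma_j$ has rank at most one, say $\Gamma_j=uu^*$.

If $u=0$, then $\mu_\infty\le\lambda_1(h_j)$ and $n_j(\mu_\infty)=0$. Otherwise $(h_j+U_{|u|^2})u=\nu u$ for some $\nu\le\mu_\infty$, with $\nu=\mu_\infty$ unless $\|u\|=1$. By (17), $\nu$ is the lowest eigenvalue of this operator, so lemma 1 gives $\|u\|^2=n_j(\nu)$. In all cases,

$$\mathrm{Tr}\,\Gamma_j=\min\{1,n_j(\mu_\infty)\}.$$

These numbers add up to 2. The function $\sum_j\min\{1,n_j(\cdot)\}$ is nondecreasing, equals 2 at $\mu$, and is strictly increasing near $\mu$. Hence $\mu_\infty=\mu$ and $\mathrm{Tr}\,\Gamma_j=d_j$.

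Lemma 4 now produces a balanced projector, contrary to theorem 3. So theorem 2 holds for all sufficiently large $R$. □

## 6. A neutral hydrogen cluster

Distant protons in a neutral cluster have occupation $1/2$, which is far from (11). We obtain (11) in two steps. The quadrupole fields of two H₂ molecules move a small, prescribed amount of charge among the other 52 atoms. Pairing those atoms then removes the halves.

### 6.1. The half-filled atom and the stretched molecule

For one proton, (6) gives $n(-3/16)\ge1/2$. So $n(\mu_0)=1/2$ for a unique $\mu_0<0$. Write $u=u_{\mu_0}$, which is radial and positive, and $G=G_{\mu_0}$.

The linearization of the equation for $u$ is

$$\mathcal L\varphi=L_{\mu_0}\varphi+2u\,U_{u\varphi}.$$

The operator $L_{\mu_0}$ is nonnegative, has kernel $\mathbb Ru$, and has a gap above zero. The second term is nonnegative, and its quadratic form is positive at $u$. Hence $\mathcal L$ is coercive on real $H^1$. The implicit function theorem gives

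$$n'(\mu_0)=\kappa:=2\langle u,\mathcal L^{-1}u\rangle>0 .$$

Define the *excess* $\Xi(\Gamma)=G(\Gamma)-G(uu^*)$. By (5), $\Xi(\Gamma)\ge J(\rho-u^2)$. Also, $\Xi(\Gamma)\to0$ implies $\Gamma\to uu^*$ in trace norm.

For small $\delta$, apply (5) at the value $\nu$ for which $n(\nu)=\frac12+\delta$. It shows that $u_\nu u_\nu^*$ is the only minimizer of $E$ with that trace. Since $g'=-2n$,

$$\min\{\Xi(\Gamma):\mathrm{Tr}\,\Gamma=\tfrac12+\delta\}=\delta^2/\kappa+o(\delta^2). \tag{19}$$

The next lemma says that a stretched H₂ molecule is a rigid quadrupole at the chemical potential $\mu_0$. Its proof is in appendix A.

**Lemma 5.** Consider two protons at a sufficiently large distance $\ell$. There is $\nu<\mu_0$ for which the function $\psi=u_\nu$ of this molecule has norm one. Moreover, there are $c,\Theta>0$, depending on $\ell$, such that the following hold.

(a) For $\Gamma\in\mathcal K$ with $\mathrm{Tr}\,\Gamma\le28$, the excess $\Xi'(\Gamma)=G(\Gamma)-G(\psi\psi^*)$ satisfies

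$$\Xi'(\Gamma)\ge\mathrm{Tr}(L_\nu\Gamma)+J(\rho-\psi^2)+c\,|\mathrm{Tr}\,\Gamma-1|+c\,\mathrm{Tr}(\Gamma-\Gamma^2).$$

(b) We have $\lambda_1(F(\psi\psi^*))=\nu<\mu_0<\lambda_2(F(\psi\psi^*))$.

(c) Let $Y$ lie in the plane that bisects the bond perpendicularly, at distance $s\to\infty$ from the midpoint. On $B(Y,4\sqrt s)$, the electrostatic potential of the two protons and the charge $-2\psi^2$ is $-\Theta/(4s^3)+O(s^{-7/2})$.

Fix such an $\ell$. A *donor of strength* $v>0$ is this molecule together with a third proton at a point $Y$ as in (c), where $\Theta/(4s^3)=v$.

### 6.2. Charge transfer

For small $\eta>0$, take 50 single protons and two donors $X_A$, $X_B$ of strengths

$$v_A=(50-2\zeta)\eta,\qquad v_B=(2+2\zeta)\eta.$$

For these 52 noninteracting fragments, consider

$$E_\infty=\inf\Big\{\sum_fE_f(\Gamma_f):\ \Gamma_f\in\mathcal K,\ \sum_f\mathrm{Tr}\,\Gamma_f\le28\Big\}. \tag{20}$$

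**Lemma 6.** For small $\eta$, the minimizing sequences of (20) are precompact in trace norm. Every minimizer has total trace 28 and, for some $\mu<0$, satisfies

$$\mathbf 1(F_f(\Gamma_f)<\mu)\le\Gamma_f\le\mathbf 1(F_f(\Gamma_f)\le\mu). \tag{21}$$

All the single protons carry the same state $u_\mu u_\mu^*$, of trace $\frac12+\delta$. The state of $X_j$ has exactly two nonzero eigenvalues, $1$ and $\frac12+\delta_j$. Uniformly over the minimizers,

$$\delta=\kappa\eta+o(\eta),\qquad\delta_j=\kappa(\eta-v_j)+o(\eta)\quad(j=A,B). \tag{22}$$

*Proof.* The energy controls the kinetic term and is weakly lower semicontinuous, because $2\rho(x)\rho(y)-|\Gamma(x,y)|^2\ge0$. So minimizers exist. Consider any sequence of minimizers with $\eta\to0$.

*Step 1. Structure.* Split each donor into its molecule and its third proton, with $r=\sqrt s$. There are now 52 atomic blocks and two molecular blocks. Let $\mathcal X$ be the sum of their excesses, and let $n_{\rm tot}\le28$ be the sum of their traces. Put $E_0=52E(uu^*)+2E(\psi\psi^*)$.

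Truncated copies of $uu^*$ and $\psi\psi^*$ give $E_\infty\le E_0+o(1)$. Lemma 2(i) gives

$$E_\infty\ge E_0+\mathcal X+2|\mu_0|(28-n_{\rm tot})-o(1).$$

Hence $\mathcal X\to0$ and $n_{\rm tot}\to28$, and the blocks converge in trace norm to $uu^*$ or $\psi\psi^*$.

A single proton minimizes its energy at its own trace. So its state is $u_\mu u_\mu^*$, with $\mu\to\mu_0$. The derivative of that energy with respect to the trace is $2\mu<0$, so the constraint in (20) is saturated. For fixed small $\eta$, weak limits of minimizing sequences therefore lose no trace. This proves precompactness.

Now vary any other $\Gamma_f$ along a segment in $\mathcal K$, and compensate the change of trace on this proton. First-order optimality gives (21). In particular, $\mu$ is the same for all single protons, and the donor states are localized.

By (2), $\mu_0$ is the simple lowest eigenvalue of $F(uu^*)$. By lemmas 2(iii) and 5(b), the Fock operator of a donor has one eigenvalue tending to $\nu<\mu_0$ and one tending to $\mu_0$. The rest of its spectrum stays a fixed distance above $\mu_0$. The trace of the donor state tends to $3/2$, so (21) gives the stated eigenvalues.

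*Step 2. Interaction inside a donor.* Label the molecule 1 and the proton 2, and let $\Xi'$ and $\Xi$ be their excesses. Since $\Gamma_{12}\Gamma_{21}\le\Gamma_{11}-\Gamma_{11}^2$, lemma 5(a) gives $K(\Gamma_{12})\le C\,\Xi'/s$.

Write $\sigma_i=\sigma_i^0-2f_i$, where $\sigma_1^0$ and $\sigma_2^0$ correspond to the truncations of $\psi\psi^*$ and $uu^*$. Up to exponentially small errors, $J(f_1)\le\Xi'$ and $J(f_2)\le\Xi$. By Newton's theorem, the potential of $\sigma_2^0$ is exponentially small on the support of $\sigma_1$.

If $f$ is supported in a ball of radius $2r$, and $H$ is harmonic on the concentric ball of radius $4r$, then

$$\Big|\int fH\Big|\le C\,r^{1/2}J(f)^{1/2}\sup|H| . \tag{23}$$

To see this, cut $H$ off at radius $3r$ to obtain $\tilde H$. Then combine the interior gradient estimate with $|\int f\tilde H|\le CJ(f)^{1/2}\|\nabla\tilde H\|_2$.

Two applications of (23) give $|J(f_1,f_2)|\le Cs^{-1/2}J(f_1)^{1/2}J(f_2)^{1/2}$. One application, together with lemma 5(c), gives

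$$J(\sigma_1^0,-2f_2)=2v\int f_2+O(s^{-13/4})\,J(f_2)^{1/2}.$$

Since $s^{-3}$ is proportional to $\eta$, the interaction term in (7) equals

$$2v\,(\mathrm{Tr}\,\Gamma_{22}-\tfrac12)+o(\Xi+\Xi'+\eta^2).$$

*Step 3. The charges.* Let $\frac12+\hat\delta_a$ be the traces of the 52 atomic blocks. Put $v_a=0$ for the single protons, so that $\sum_av_a=52\eta$. By step 2,

$$E_\infty=E_0+(1+o(1))\mathcal X+2\sum_av_a\hat\delta_a+o(\eta^2). \tag{24}$$

The numbers $\delta_a^*=\kappa(\eta-v_a)$ have sum zero. As a trial state, take truncated copies of $\psi\psi^*$ and of the minimizers in (19) for $\delta_a^*$. Step 2 applies to this state too, and gives

$$E_\infty\le E_0+\sum_a\big((\delta_a^*)^2/\kappa+2v_a\delta_a^*\big)+o(\eta^2). \tag{25}$$

By (19), $\mathcal X\ge(1-o(1))\sum_a\hat\delta_a^2/\kappa$. So (24) and (25) first give $\hat\delta_a=O(\eta)$ and $\mathcal X=O(\eta^2)$. By lemma 5(a), the molecular blocks have trace $1+O(\eta^2)$, and hence $\sum_a\hat\delta_a=O(\eta^2)$. Comparing (24) and (25) again, and completing the square, we get

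$$\frac1\kappa\sum_a(\hat\delta_a-\delta_a^*)^2+2\eta\sum_a\hat\delta_a\le o(\eta^2).$$

Thus $\hat\delta_a=\delta_a^*+o(\eta)$, which proves (22). □

### 6.3. Proof of theorem 1

Arrange the 52 fragments in 26 pairs. Each light pair consists of two single protons. Pair $A$ consists of $X_A$ and a single proton, and pair $B$ of $X_B$ and a single proton. There are $48+4+4=56$ protons in all.

For a minimizer of (20), let $p_f$ be the fractional eigenvalue of $\Gamma_f$. The sum $p_f+p_g$ over a pair has the following values:

- for a light pair, $1+\tau$, where $\tau=2\delta$;
- for pair $A$, $d_A=1+\delta+\delta_A$;
- for pair $B$, $d_B=1+\delta+\delta_B$.

The total trace is 28, so $24\tau+d_A+d_B=2$. By (22), these numbers have the form (11), with $\tau=2\kappa\eta+o(\eta)$ and $\zeta'=\zeta+o(1)$. Put $t=2\kappa\eta$. Fix $\eta$ so small that theorem 3 applies to every minimizer of (20), real or complex.

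Now let $\varrho\to\infty$. Place the two fragments of each pair at distance $\varrho$ from each other. Center pair $j\ne B$ at $\varrho^2x_j$, and center pair $B$ at distance $\varrho^3$ from the origin. Ground states exist by lemma 3.

*Upper bound.* Let $(\Gamma_f)$ be any minimizer of (20). A Hermitian $2\times2$ matrix with diagonal $(p_f,p_g)$ lies between $0$ and $I$ exactly when its off-diagonal entry has squared modulus at most

$$m_{fg}=\min\{p_fp_g,\ (1-p_f)(1-p_g)\}.$$

When equality holds, the eigenvalues are $\{1,\tau\}$ for a light pair and $\{d_j,0\}$ for $j=A,B$.

Truncate the eigenfunctions of each $\Gamma_f$ at radius $r=\sqrt\varrho$ and orthonormalize them. The error is exponentially small. In each pair, couple the two fractional orbitals by the entry $\sqrt{m_{fg}}$. This leaves 26 full orbitals, and 26 orbitals with the fractional occupations (11).

By Horn's theorem [19], numbers in $[0,1]$ with integer sum form the diagonal of a real orthogonal projector. Use such a projector to couple the 26 fractional orbitals. The result is a point of $\mathcal M$ with the same pair blocks. By (7), its energy is

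$$E_\infty+\frac1\varrho\sum_{\text{pairs}}(q_fq_g-2m_{fg})+o(1/\varrho), \tag{26}$$

where $q_f=Z_f-2\,\mathrm{Tr}\,\Gamma_f$ is the net charge of fragment $f$.

*Lower bound.* Suppose that there are *aufbau* ground states $D$ for a sequence $\varrho\to\infty$. By (26) and lemma 2(i), the blocks $(D_{ff})$ form a minimizing sequence for (20). Along a subsequence they converge in trace norm to a minimizer $(\Gamma_f)$, whose total trace is 28.

The operator $\bigoplus_fF_f(\Gamma_f)$ has at least 50 eigenvalues equal to $\mu<0$. By lemma 2(iii), $\varepsilon_{28}\le\mu+o(1)$, so $D$ is localized. The first part of lemma 4, applied to the 52 fragments, gives a projector $P$ with diagonal $(p_f)$. By (7),

$$E(D)\ge E_\infty+\frac1\varrho\sum_{\text{pairs}}(q_fq_g-2|P_{fg}|^2)+o(1/\varrho).$$

Compare this with (26) for the same minimizer. Since $|P_{fg}|^2\le m_{fg}$, equality must hold in every pair. So the block of $D$ on pair $j$ has one eigenvalue tending to $d_j$, and its other eigenvalues tend to 0 or 1.

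Finally, regard the 26 pairs as fragments, with $r=\varrho^{3/2}$ and $R=\varrho^2$. Lemma 4 gives a balanced projector for (10)–(11), contrary to theorem 3. So theorem 1 holds for all sufficiently large $\varrho$. □

## 7. Finite bases and SCF algorithms

Let $\mathcal V_n\subset H^1$ be closed subspaces spanned by real functions, with $\mathrm{dist}_{H^1}(\varphi,\mathcal V_n)\to0$ for every $\varphi\in H^1$. They may be finite-dimensional or equal to $H^1$. Let $\mathcal M_n$ consist of the points of $\mathcal M$ with range in $\mathcal V_n$. Ground states and *aufbau* points in $\mathcal M_n$ are defined by (1) and (3), with $\mathcal M_n$ in place of $\mathcal M$.

**Theorem 4.** Let the nuclear positions converge, as $n\to\infty$, to those constructed for theorem 1. Then, for large $n$, no ground state in $\mathcal M_n$ is *aufbau*. If instead they converge to those constructed for theorem 2, then, for large $n$, no point of $\mathcal M_n$ is *aufbau*.

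*Proof.* As a quadratic form on $H^1$, the potential $V$ depends continuously on the positions. Every point of $\mathcal M$ is an $H^1$ limit of points of $\mathcal M_n$. Hence an $H^1$ limit of *aufbau* points $D_n\in\mathcal M_n$ is *aufbau* in $\mathcal M$.

In the first case, ground states $D_n$ form a minimizing sequence of the limit problem. Lemma 3 and theorem 1 give the claim.

In the second case, suppose that *aufbau* points $D_n$ exist along a subsequence. The bound (18) holds on all of $\mathcal M$ and uses only 24 fixed test functions. So the occupied levels of $D_n$ are eventually below $-3$. Along a further subsequence the levels converge, and the orbitals converge weakly in $H^1$. The limits solve $F(\Gamma)\varphi_k=\varepsilon_k\varphi_k$, where $\Gamma=\sum_k\varphi_k\varphi_k^*$. Both $D_n$ and $\Gamma$ therefore satisfy

$$\sum_k\big(\tfrac12\|\nabla\varphi_k\|^2+|\varepsilon_k|\,\|\varphi_k\|^2\big)+[2J(\rho)-K]=-\int V\rho .$$

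The right side converges, and every term on the left is weakly lower semicontinuous. So the orbitals converge strongly in $H^1$. The limit is an *aufbau* point of $\mathcal M$, contrary to theorem 2. □

The obstruction is uniform along any run of an algorithm. Fix the ion of theorem 2 and a finite orthonormal basis for which $\mathcal M_n$ has no *aufbau* point. By compactness, the reduction predicted by a fixed-point step is bounded away from zero:

$$p_0=\min_{D\in\mathcal M_n}\ \max_{D'\in\mathcal M_n}2\,\mathrm{Tr}[F(D)(D-D')]>0.$$

**Corollary.** For this ion and this basis, the following hold.

(a) If $D$ is obtained by filling the two lowest levels of any Hermitian matrix $\tilde F$, then $\|\tilde F-F(D)\|\ge p_0/8$ in operator norm.

(b) In every infinite run of the trust-region method of [9, Algorithm 1], the accepted penalty parameters, or level shifts, $s_k$ satisfy $\liminf s_k\ge p_0/4$.

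*Proof.* (a) For every $D'\in\mathcal M_n$,

$$2\,\mathrm{Tr}[F(D)(D-D')]\le2\,\mathrm{Tr}[(F(D)-\tilde F)(D-D')]\le8\|F(D)-\tilde F\|.$$

(b) The trial point minimizes the linear model plus $s_k\mathrm{Tr}(D-D_k)^2$ on $\mathcal M_n$. Since $\mathrm{Tr}(D-D_k)^2\le4$, the predicted reduction is at least $p_0-4s_k$. Every accepted step lowers the energy by at least a fixed fraction of the predicted reduction. So the predicted reductions tend to zero. □

Part (a) applies to the fixed-point method, to damping, to DIIS and to EDIIS. On this ion, the matrix that they diagonalize can never approach the Fock matrix of the projector that it produces.

## 8. Conclusions and perspectives

The aufbau principle is not a general property of closed-shell HF theory. It fails for a neutral system made only of hydrogen, and complex orbitals do not restore it. With four electrons the equations may have no *aufbau* solution at all. The *aufbau* guarantee sought in [9] is therefore unattainable for any algorithm meant to cover all closed-shell systems. A hole below the highest occupied level does not, by itself, show that a calculation has missed the ground state.

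The results have two limitations. The geometries come from successive limits, and we give no numerical values for the distances or for the required basis sizes. Also, theorem 1 does not exclude *aufbau* solutions of higher energy for the neutral cluster. It remains open whether a neutral molecule can lack *aufbau* points altogether, and whether the principle holds at equilibrium geometries.

## Appendix A

### A.1. Proof of lemma 1

Split each nuclear potential into the potential of a smeared charge and a short-range remainder. The Cauchy–Schwarz inequality for $J$ and Hardy's inequality give

$$\int|V||u|^2\le\tfrac14\|\nabla u\|^2+C_ZJ(|u|^2)^{1/2}. \tag{A.1}$$

So, for $\mu<0$, the functional $2\langle u,(h-\mu)u\rangle+J(|u|^2)$ is coercive on $H^1$. It is weakly lower semicontinuous, and thus has a minimizer $u_\mu\ge0$, with $L_\mu u_\mu=0$.

If $u_\mu\ne0$, it is a nonnegative eigenfunction, hence the ground state, and $L_\mu\ge0$. If $u_\mu=0$, then $L_\mu\ge0$ by second-order optimality. Expanding $J(\rho-u_\mu^2)$ gives (5). The same computation applies to any function with these two properties, so (5) implies uniqueness.

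When $\mu$ and the positions converge, every weak limit of the minimizers is the limiting minimizer, and the energies converge. So the convergence is strong in $H^1$. This gives the continuity, and also $g'=-2n$ for the concave function $g$.

If $n(\mu)=n(\mu')$, then $u_\mu$ minimizes both functionals, so either $\mu=\mu'$ or $u_\mu=0$. Moreover, $u_\mu=0$ exactly when $\mu\le\lambda_1(h)$.

For $\mu>\lambda_1=\lambda_1(h)$, the equation gives $J(u_\mu^2)\le(\mu-\lambda_1)n$. Testing $L_\mu\ge0$ with $\phi$ gives

$$\mu-\lambda_1\le J(u_\mu^2,\phi^2)\le J(u_\mu^2)^{1/2}J(\phi^2)^{1/2}.$$

The lower bound in (6) follows. Finally, $\langle u_\mu,hu_\mu\rangle\le\mu n$, so (A.1) gives $|\mu|n\le C_ZJ(u_\mu^2)^{1/2}$. This yields the upper bound. □

### A.2. Proof of lemma 2

(i) Use the IMS formula for the partition formed by the $\chi_f$ and $(1-\sum_f\chi_f^2)^{1/2}$. The localization error is $O(r^{-2})$. The potential of each nucleus is $O(1/r)$ outside the ball $B(Y_f,r)$ of its fragment. The electronic repulsion has a nonnegative integrand, so it decreases when that integrand is multiplied by $\sum_f\chi_f(x)^2\chi_f(y)^2\le1$.

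(ii) Let the eigenvalues be at most $-c<0$, and let $\theta$ be a bounded real Lipschitz function. Test the eigenvalue equations with $n_k\theta^2\varphi_k$ and add. The exchange contribution is $\iint\theta(x)^2|\Gamma(x,y)|^2/|x-y|$, which is dominated by the direct term. Hence

$$\tfrac12\sum_kn_k\|\nabla(\theta\varphi_k)\|^2+\int(V+c)\theta^2\rho\le\tfrac12\int|\nabla\theta|^2\rho .$$

The choice $\theta=1$ bounds the kinetic energy and $\int|V|\rho$. Next take $\theta=\exp(a\min\{\mathrm{dist}(x),k\})$, with $a^2\le c/2$. Since $V\ge-c/4$ wherever $\mathrm{dist}(x)\ge4Z/c$, letting $k\to\infty$ gives the localization.

For a localized $\Gamma$, replacing $\Gamma$ by $\sum_{f,g}\Gamma_{fg}$ changes the energy by $O(e^{-cr})$. The energy of that operator is exactly the sum displayed in (7).

(iii) By Hardy's inequality, $\Gamma\mapsto2U_\rho-K_\Gamma$ is continuous from the trace class to quadratic forms on $H^1$. The hypotheses imply that $\Gamma-\sum_{f,g}\Gamma_{fg}\to0$ in trace norm. The off-diagonal blocks contribute operators of norm $O(1/|Y_f-Y_g|)$.

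So, up to a form that tends to zero, $F(\Gamma)$ is $-\frac12\Delta$ plus the translates of the fixed operators $F_f(\Gamma_f)+\frac12\Delta$. Each of these is the sum of a potential that vanishes at infinity and a Hilbert–Schmidt operator. The IMS formula gives the lower bound for the min-max values, and truncated test functions give the upper bound. □

### A.3. Proof of lemma 3

By weak lower semicontinuity, $E$ attains its minimum on $\{\Gamma\in\mathcal K:\operatorname{rank}\Gamma\le N\}$. Write a minimizer as $\sum_{k\le N}\varphi_k\varphi_k^*$, with orthogonal $\varphi_k$ of norm at most one. Suppose that $\|\varphi_1\|<1$.

Dilate a fixed $(2N+1)$-dimensional space of smooth real radial functions so that they are supported in $s\le|x|\le2s$. In this space choose a normalized $\vartheta$ orthogonal to all the $\varphi_k$. Replacing $\varphi_1$ by $\varphi_1+t\vartheta$ is admissible for small real $t$. The coefficient of $t^2$ in the energy is at most

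$$2\langle\vartheta,(h+2U_\rho)\vartheta\rangle+8J(|\varphi_1\vartheta|).$$

Since $Z>2\,\mathrm{Tr}\,\Gamma$, Newton's theorem bounds the first term by $-c/s$ for large $s$. By the Hardy–Littlewood–Sobolev and Hölder inequalities, the second is at most

$$C\|\varphi_1\|_{L^2(|x|\ge s)}^2\|\vartheta\|_3^2=o(1/s).$$

This contradicts minimality. So every minimizer of the relaxed problem lies in $\mathcal M$.

A minimizing sequence of (1) therefore loses no mass in a weak limit. Convergence of the energies then gives convergence in $H^1$. □

### A.4. Proof of lemma 5

Place the protons at $0$ and $(\ell,0,0)$. Let $\ell\to\infty$, and take $r=\sqrt\ell$.

*The orbital.* Lemma 2(i) and a trial function with two bumps show that the function $g$ of the molecule tends pointwise to twice that of the atom. By concavity the same holds for $n$. So there is $\nu\to\mu_0$ for which $\psi=u_\nu$ has norm one.

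By uniqueness, $\psi$ has the symmetries of the molecule. By lemma 2(ii), it is localized. Let $\varphi$ be its truncation around the origin. Then $\|\varphi\|^2=\frac12+O(e^{-cr})$, and $\varphi\to u$ in $H^1$ by lemma 2(i) and (5).

On the support of $\varphi$, the other proton and the other half of $\psi^2$ contribute to $h+U_{\psi^2}$ the potential

$$-\frac1{2\ell}-\frac{x_1}{2\ell^2}+c_\ell+O\big((1+|x|^2)\ell^{-3}\big),$$

where $c_\ell=O(\ell^{-2})$ is a constant. Put $k=\nu-\mu_0+1/(2\ell)-c_\ell$. In $H^{-1}$ we have

$$\Big(-\tfrac12\Delta-\frac1{|x|}+U_{\varphi^2}-\mu_0\Big)\varphi=\Big(k+\frac{x_1}{2\ell^2}\Big)\varphi+O(\ell^{-3}).$$

The left side is $\mathcal L(\varphi-u)+O(\|\varphi-u\|_{H^1}^2)$. By localization, $(1+|x|)(\varphi-u)\to0$ in $L^2$. Hence, in $H^1$,

$$\varphi-u=k\,\mathcal L^{-1}u+\frac1{2\ell^2}\mathcal L^{-1}(x_1u)+o(|k|+\ell^{-2}).$$

The second term is odd in $x_1$. So the normalization of $\varphi$, together with $\kappa>0$, forces $k=o(\ell^{-2})$. Therefore

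$$\nu=\mu_0-\frac1{2\ell}+O(\ell^{-2}),\qquad\int x_1\varphi^2=\frac{\langle x_1u,\mathcal L^{-1}(x_1u)\rangle+o(1)}{\ell^2}. \tag{A.2}$$

*Part (c).* The total charge distribution $\sigma$ is neutral, axially symmetric, and even about the midpoint. Let $\Theta=\int(3x_1^2-|x|^2)\,d\sigma$, in coordinates centered at the midpoint. Expand this polynomial about each proton. Each atom has an exponentially small net charge, and its own quadrupole moment is $O(\ell^{-2})$. So

$$\Theta=8\ell\int x_1\varphi^2+O(\ell^{-2}),$$

which is positive for large $\ell$ by (A.2). The multipole expansion of the potential is $\Theta(3x_1^2-|x|^2)/(4|x|^5)+O(|x|^{-4})$. This gives (c).

*Part (a).* Put $n=\mathrm{Tr}\,\Gamma$ and $\mathcal T=\mathrm{Tr}(\Gamma-\Gamma^2)$. The nonnegative function $\rho(x)\rho(y)-|\Gamma(x,y)|^2$ has integral

$$\Pi=n^2-\mathrm{Tr}\,\Gamma^2=(n-1)+(n-1)^2+\mathcal T .$$

Its marginal is the density of $n\Gamma-\Gamma^2$, an operator that lies between $0$ and $28\Gamma$.

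Let $\Omega=\{x:\mathrm{dist}(x)>\sqrt\ell\}$. Since $L_\nu\ge0$ and $\nu$ stays away from zero, the IMS formula gives $\mathbf 1_\Omega\le C(L_\nu+1/\ell)$. Moreover,

$$\frac1{|x-y|}\ge\frac{1-\mathbf 1_\Omega(x)-\mathbf 1_\Omega(y)}{\ell+2\sqrt\ell}.$$

Consequently,

$$J(\rho)-K(\Gamma)\ge\frac{1-o(1)}\ell\,\Pi-\frac C\ell\,\mathrm{Tr}(L_\nu\Gamma).$$

Now $\Xi'(\Gamma)=G_\nu(\Gamma)-g(\nu)+2(\nu-\mu_0)(n-1)$. Insert (5), (A.2) and the last inequality. The terms linear in $n-1$ cancel to leading order. Uniformly in $\Gamma$, we obtain

$$\Xi'(\Gamma)\ge\mathrm{Tr}(L_\nu\Gamma)+J(\rho-\psi^2)+\frac{(1-o(1))\big((n-1)^2+\mathcal T\big)-o(1)|n-1|}{\ell}.$$

It remains to observe that $|n-1|\le2\big((n-1)^2+\mathcal T\big)$. This is clear if $|n-1|\ge1/2$. Otherwise $|n-1|$ is the distance from $n$ to the integers. That distance is at most $\sum_k\min\{n_k,1-n_k\}\le2\mathcal T$, where the $n_k$ are the eigenvalues of $\Gamma$. So (a) holds for every large $\ell$.

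*Part (b).* We have $F(\psi\psi^*)\psi=\nu\psi$, and $\nu<\mu_0$ by (A.2). For a normalized $\vartheta\perp\psi$, apply (a) to $\psi\psi^*+t\vartheta\vartheta^*$ and let $t\downarrow0$. This gives $\langle\vartheta,F(\psi\psi^*)\vartheta\rangle\ge\mu_0+c/2$. □
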